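# The Sparsity Threshold for Perfect Clustering in Multilayer Networks with Groupwise Subspace Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ generalized random dot product graphs on $n$ common nodes, with edge density of order $\rho$. The layers form finitely many hidden groups, and layers in one group share latent positions but not loading matrices. The best known guarantee for recovering the groups, due to Pensky, requires $n\rho\sqrt L$ and $n\rho\min(n,L)$ to exceed powers of $\log n$. We show that, for unsigned networks in her model, the minimax threshold is
$$\rho^*=\frac{\log L}{n^2}+\sqrt{\frac{\log L}{n^3L}}+\frac1{n^{5/4}L^{3/4}},$$
and that it is attained in polynomial time. The algorithm also handles all signed networks whose latent positions have nonzero means. If $L=n^\alpha$ with $0<\alpha<2$, the threshold lies below the earlier condition by a power of $n$. For $\alpha<1$, perfect clustering is possible even though most nodes have no edge in any layer. For arbitrary signed networks, we remove the powers of $\log n$ and the variability assumption on the loading matrices from the earlier guarantee, and we find the information-theoretic threshold.

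**Keywords:** Multilayer network, generalized random dot product graph, perfect clustering, minimax threshold.

## 1. Introduction

This paper deals with a network of $L$ undirected layers on the node set $[n]=\{1,\dots,n\}$. An unknown function $s:[L]\to[M]$ divides the layers into $M$ groups, and layer $l$ has the matrix of connection probabilities
$$P^{(l)}=\rho\,X^{(m)}B_l\,(X^{(m)})^T,\qquad m=s(l).\tag{1.1}$$
The rows of $X^{(m)}$ are the latent positions of the nodes in group $m$, the symmetric loading matrix $B_l$ is specific to the layer, and $\rho$ is the sparsity factor. Negative entries of $P^{(l)}$ produce negative edges. This is the Diverse Multiplex Signed Generalized Random Dot Product Graph (**DIMPLE-SGRDPG**) model of [12, 13], which extends the unsigned model of [14].

We ask how small $\rho$ can be if every layer is to be placed in the correct group.

### 1.1. Existing results and our contributions

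#### 1.1.1. Previous results for the DIMPLE-SGRDPG model

Analysis of one layer at a time gives perfect clustering when $n\rho\gg\log n$ [12]. Pensky [13] pools the layers through a tensor decomposition. Her main result, Theorem 3, asserts perfect clustering when
$$n\rho\sqrt L\gg M\log n,\qquad n\rho\min(n,L)\gg M^3(\log n)^8(\log\log n)^2.\tag{1.2}$$
It also requires $\log^2n\lesssim L\le n^{O(1)}$ and $n\gg M^2\log^3n\,\log\log n$, as well as Assumption A5 below and a rank or dictionary condition on the $B_l$.

**Our main contribution** is the exact order of the threshold for fixed $M$ and latent positions with nonzero means. Every unsigned network satisfying the assumptions of [13] has nonzero means. We show that a polynomial-time algorithm succeeds if
$$n^2\rho\ge C_*\log L,\qquad n^3\rho^2L\ge C_*\log L,\qquad n^5\rho^4L^3\to\infty\tag{1.3}$$
(Theorem 1), and that the order of none of these conditions can be lowered (Theorem 2). The three quantities count the paths with one, two and four edges, in the union of all layers, that use an edge of a given layer.

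For $L=n^\alpha$ and $\rho=n^{-\beta}$, the admissible range grows from
$$\beta<\min\{1+\alpha/2,\ 2\}\qquad\text{to}\qquad\beta<\min\{(5+3\alpha)/4,\ 2\}.$$
At $L=n$, for example, each layer needs only $C\log n$ edges, whereas (1.2) requires more than $\sqrt n\log n$.

**Our second contribution** concerns arbitrary signed networks. Theorem 3 and Corollary 2 cover the whole range (1.2), including growing $M$, without A5 and without the rank or dictionary condition. For fixed $M$, the results are as follows.

| Networks | Attained in polynomial time | Minimax threshold |
|---|---|---|
| unsigned, or nonzero means (A1–A5) | $\rho^*$ | $\rho^*$ |
| arbitrary signed (A1–A4) | $\dfrac{\log L}{n^2}+\dfrac1{n\sqrt L}$ | $\dfrac{\log L}{n^2}+\dfrac1{nL}$ |

#### 1.1.2. Relation to mixtures of block models

In the mixture multilayer stochastic block model [3, 6, 10], all layers of a group have the same distribution. Lyu, Li and Xia [10] obtained its sharp misclustering exponent, using an initialization that needs $L=O(n)$ and $n\rho L\gtrsim\log^6n$. These papers allow deterministic memberships and equal expected degrees, so our results do not contain theirs. Their methods, like that of [13], estimate the structure of the nodes. **Our contribution** is to cluster the layers when $n\rho L\to0$, where that structure cannot be estimated.

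#### 1.1.3. Relation to computational lower bounds

Lei, Zhang and Zhu [9] gave low-degree evidence for a computational barrier at $n\rho\sqrt L\approx1$ in multilayer community detection. Agterberg [1] found the analogous barrier for common subspace estimation under Gaussian noise. The first condition in (1.2) matches the barrier of [9] up to logarithms. However, the hard instance of [9] has equal expected degrees, which the assumptions of [13] rule out for unsigned networks. This is why Theorem 1 can pass below the barrier.

#### 1.1.4. Relation to bipartite clustering and semidefinite programming

Several of our tools come from earlier work. Gram matrices with deleted diagonals were used for unbalanced bipartite block models in [4, 11]. The first two conditions in (1.3) have the form found by Ndaoud, Sigalla and Tsybakov [11] for an $L\times n$ bipartite graph of density $n\rho$. The third condition comes from the variation of the loading matrices within a group. Sums of squared adjacency matrices appear in [2, 8]. The use of Grothendieck's inequality to avoid logarithmic losses in sparse networks is due to Guédon and Vershynin [5].

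### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|Z|_1$ for the sum of the absolute values of the entries. For a row vector or matrix with $L$ columns, $\|Z\|_L=L^{-1/2}\|Z\|_F$. Let $\|Z\|_{\infty\to p}=\max_{\|v\|_\infty\le1}\|Zv\|_p$ and
$$\|Z\|_{\rm Gr}=\sup\Big\{\sum_{i,j}Z(i,j)\langle a_i,b_j\rangle:\ \|a_i\|\le1,\ \|b_j\|\le1\Big\}.$$

The operator $\mathcal H$ sets the diagonal of a matrix to zero, and $\Pi^\perp$ projects onto the vectors with zero sum. For node sets $I,J$, the corresponding submatrices are $X_I$ and $A^{(l)}_{IJ}$. We write $\hat s\equiv s$ if $\hat s$ and $s$ induce the same partition.

The constants $c,C>0$ depend only on $c_0$ and $K$, introduced below. In statements where $M$ is fixed, they may also depend on $M$.

## 2. The DIMPLE-SGRDPG model

### 2.1. Network formulation

The latent positions $x_i^{(m)}\in\mathbb R^{K_m}$, $i\in[n]$, $m\in[M]$, are independent. Each $x_i^{(m)}$ has law $f_m$, with mean $\mu^{(m)}$ and covariance $\Sigma^{(m)}$. Given the positions, the entries $A^{(l)}(i,j)=A^{(l)}(j,i)$, $i<j$, $l\in[L]$, are independent. Each equals $\operatorname{sign}P^{(l)}(i,j)$ with probability $|P^{(l)}(i,j)|\le1$, and zero otherwise.

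We treat $s$ and the $B_l$ as fixed. If they are drawn independently of the positions, as in [13], we condition on them. The network is *unsigned* if $x^TB_ly\ge0$ for all $l$ and all $x,y$ in the support of $f_{s(l)}$.

Stack the $M$ positions of node $i$ into $x_i\in\mathbb R^r$, where $r=\sum_mK_m$. This vector has mean $\mu$ and covariance $\Sigma=\operatorname{diag}(\Sigma^{(1)},\dots,\Sigma^{(M)})$. Let $X$ have rows $x_i^T$. For a set $I$ of $N$ nodes, let $\bar x_I$ be the sample mean, and put
$$\widetilde X_I=\Pi^\perp X_I,\qquad\widehat\Sigma_I=N^{-1}\widetilde X_I^T\widetilde X_I.$$
The $m$-th block of a vector $u\in\mathbb R^r$ is $u^{(m)}$.

### 2.2. Assumptions

Fix $c_0\in(0,1)$ and an integer $K$. Let $L_m$ be the size of group $m$.

**A1.** $c_0L/M\le L_m\le L/(c_0M)$ for all $m$.

**A2.** Each $f_m$ is supported on the unit ball, $K_m\le K$, and $\|B_l\|\le1$ for all $l$.

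**A3.** $\lambda_{\min}(\Sigma^{(m)})\ge c_0$ for all $m$.

**A4.** $\sigma_{\min}(B_l)\ge c_0$ for all $l$.

**A5.** For each $m$, all nonzero singular values of the matrix $\Phi^{(m)}$ with rows $\operatorname{vec}(B_l)^T$, $s(l)=m$, are at least $(c_0L/M)^{1/2}$.

**N.** $\|\mu^{(m)}\|\ge c_0^2$ for all $m$.

Assumptions A2–A5 are those of [13], with a constant absorbed into $\rho$ and the sparsity requirement removed. The bound on $K_m$ is no restriction, since $c_0K_m\le\operatorname{tr}\Sigma^{(m)}\le1$. Assumption A1 is the balance property that [13] derives for random labels. Only N is new, and it is automatic for unsigned networks.

**Lemma 1.** *An unsigned network that satisfies A1–A4 also satisfies N.*

## 3. Layer similarities and their properties

For $u\in\mathbb R^r$, let $\Theta(u)$ be the $r\times L$ matrix whose column $l$ equals $B_lu^{(m)}$ in block $m=s(l)$ and zero elsewhere. Define $G(u)=\Theta(u)^T\Sigma\,\Theta(u)$, so that
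$$G(u)(l,l')=\begin{cases}(u^{(m)})^TB_l\Sigma^{(m)}B_{l'}u^{(m)},&s(l)=s(l')=m,\\0,&s(l)\ne s(l').\end{cases}\tag{3.1}$$
If all blocks of $u$ have norm at most one, then $G(u)$ lies in the convex set
$$\mathcal C=\{Z\in\mathbb R^{L\times L}:\ Z\succeq0,\ Z(l,l)\le1\text{ for all }l\}.$$

The matrix $G=G(\mu)$ contains the covariances between the normalized expected degrees of a node in different layers. It vanishes between groups. It can also vanish between two halves of one group, so it need not determine $s$. We therefore introduce
$$U=L^{-1}\Sigma\,\Theta(\mu)\,G=[u_1|\cdots|u_L],\qquad h=\Theta(\mu)^TU=L^{-1}G^2,$$
$$\kappa(l,l')=\|G(u_{l'})(l,:)\|_L,\qquad\Psi=L^{-2}\,|h|\,\kappa\,|h|^T,$$
where $|h|$ is taken entrywise. The vector $u_l$ is supported on block $s(l)$ and has norm at most one. All entries of $|h|$ and $\kappa$ lie in $[0,1]$.

The idea behind $\kappa$ is that layer $l'$ supplies a single direction $u_{l'}$ in the latent space of its group. Every layer of that group responds to this direction, because its loading matrix is invertible. No other layer does.

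**Lemma 2.** *Let $M$ be fixed, and let A1–A5 and N hold. Then $\Psi(l_1,l_2)\ge c$ if $s(l_1)=s(l_2)$, and $\Psi(l_1,l_2)=0$ otherwise.*

**Remark 1.** The similarity used in [13] is the inner product of rows of the layer factor $W$ in the Tucker decomposition. Lemma 3 of [13] bounds it from below within groups, but that bound does not hold in the stated generality. If a group uses exactly two linearly independent loading matrices, the rows of $W$ for the two types are orthogonal. Our proofs do not use that lemma.

## 4. Estimation and clustering techniques

Both algorithms end with *single linkage* on a similarity matrix $\widehat\Psi$. Starting from singletons, it repeatedly merges the two clusters joined by the most similar pair $l_1<l_2$, until $M$ clusters remain. It is exact whenever all within-group similarities exceed all between-group ones.

### 4.1. Networks with nonzero means

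Let $I,J$ be disjoint sets of $N$ nodes, and let $v\in\mathbb R^J$. Define $D=D_{IJ}(v)\in\mathbb R^{N\times L}$ and its denoised Gram matrix by
$$D(:,l)=\frac{A^{(l)}_{IJ}\,v}{\rho N},\qquad\widehat G_{IJ}(v)=\operatorname*{argmin}_{Z\in\mathcal C}\big\|Z-N^{-1}\mathcal H(D^T\Pi^\perp D)\big\|_F.$$

**Algorithm 1 (clustering with pooled degrees).**

**Input:** the layers, $M$, $\rho$, and a constant $R$. **Output:** $\hat s$.

Fix disjoint node sets $J_0,\dots,J_4$ of size $N=\lfloor n/5\rfloor$, and let $\nu=1+(\rho NL)^{-1}$.

1. Compute $\widehat G=\widehat G_{J_1J_0}(1_N)$.
2. Compute $W=L^{-1}D_{J_2J_0}(1_N)\,\widehat G$. Obtain $W^*$ by setting to zero every row whose $\|\cdot\|_L$ norm exceeds $R\nu$. Put $V=\Pi^\perp W^*$.
3. For each $l'$, compute $\widehat G_{l'}=\widehat G_{J_3J_2}(V(:,l'))$. Put $\hat\kappa(l,l')=\|\widehat G_{l'}(l,:)\|_L$.
4. For each $l$, compute $\tilde h(l,:)=(\rho N^2)^{-1}1_N^TA^{(l)}_{J_4J_2}V$. Put $\hat h=\min(|\tilde h|,1)$ entrywise.
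5. Apply single linkage to $\widehat\Psi=L^{-2}\,\hat h\,\hat\kappa\,\hat h^T$.

When $n\rho L\to0$, most rows of $W$ are zero, and $V$ is a poor estimate of any function of the latent positions. The algorithm needs only its correlations with those positions, $N^{-1}X_{J_2}^TV$, and these remain close to $U$.

### 4.2. Arbitrary signed networks

**Algorithm 2 (clustering with pooled two-step paths).**

**Input:** the layers, $M$, $\rho$, and a constant $R$. **Output:** $\hat s$.

Fix disjoint node sets $I,I',J$ of size $N=\lfloor n/3\rfloor$.

1. Compute $T=\dfrac M{\rho^2NL}\,\Pi^\perp\Big(\sum_lA^{(l)}_{IJ}A^{(l)}_{JI'}\Big)\Pi^\perp$.
2. Let $\widehat T$ minimize $\|T-Z\|_{\rm Gr}$ over the matrices $Z$ whose rows and columns have squared norm at most $RMN$.
3. Compute $\widetilde F_l=(\rho N^2)^{-1}\widehat TA^{(l)}_{I'I}\widehat T$. Obtain $\widehat F_l$ by clipping its entries to $[-R,R]$.
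4. Apply single linkage to $\widehat\Psi(l_1,l_2)=N^{-2}\|\widehat F_{l_1}^T\widehat F_{l_2}\|_F$.

**Remark 2.** All optimization problems above are semidefinite programs, and solving them to inverse polynomial accuracy suffices. Both algorithms therefore run in time polynomial in $n$ and $L$. Like the threshold in [13], they use $\rho$. Any upper bound within a constant factor can be used instead, since this only rescales the $B_l$.

## 5. Theoretical analysis

### 5.1. The threshold for networks with nonzero means

**Theorem 1.** *Let $M$ be fixed and $n,L\to\infty$. There are constants $R$ and $C_*$, depending only on $c_0,K,M$, with the following properties.*

*(a) Suppose that A1–A5 hold, and that the network is unsigned or satisfies N. Under (1.3), Algorithm 1 satisfies $\mathbb P(\hat s\equiv s)\to1$.*

*(b) Suppose that A1 and A2 hold, and that $G(l,l')\ge c_0$ whenever $s(l)=s(l')$. Omit Step 3 and use $\widehat\Psi=L^{-1}\hat h\hat h^T$. Then the first two conditions in (1.3) imply $\mathbb P(\hat s\equiv s)\to1$.*

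If $B_l=B^{(m)}$ throughout group $m$, the hypothesis of (b) reads $\operatorname{Var}_{x\sim f_m}(x^TB^{(m)}\mu^{(m)})\ge c_0$. Part (b) thus covers mixtures of block models with independent random memberships and unequal expected degrees.

The following bounds hold for every estimator $\hat s$, regardless of its running time.

**Theorem 2.** *Let $n,L\to\infty$ and $\rho\le1/2$.*

*(a) Fix $M\ge2$. Let $f_1=\dots=f_M$ and $B_1,\dots,B_L$ be known and arbitrary, subject to A2. Let the labels $s(l)$ be independent and uniform. If*
$$\min(n^2\rho,\ n^3\rho^2L)\le\tfrac1{50}\log L,$$
*then $\mathbb P(\hat s\equiv s)\to0$.*

*(b) Let $\mathcal U$ be the class of unsigned models that satisfy A1–A5 with $M=2$, $K=3$ and a sufficiently small absolute constant $c_0$. If $4\mid L$, $n^2\rho\ge1$ and $n^5\rho^4L^3\to0$, then*
$$\inf_{\mathcal U}\mathbb P(\hat s\equiv s)\le1/3+o(1).$$

**Corollary 1.** *Let $n,L\to\infty$, $4\mid L$ and $\rho\le1/2$. The minimax error $\inf_{\hat s}\sup_{\mathcal U}\mathbb P(\hat s\not\equiv s)$ tends to zero if $\rho/\rho^*\to\infty$. It is at least $2/3-o(1)$ if $\rho/\rho^*\to0$.*

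### 5.2. Arbitrary signed networks

In the next two statements, $M$ may grow and $L$ is unrestricted.

**Theorem 3.** *Under A1–A4, there is a constant $R=R(c_0,K)$ for which Algorithm 2 satisfies*
$$\mathbb P(\hat s\not\equiv s)\le CM\Big(\frac1{\sqrt n}+\frac1{\sqrt{n\rho L}}+\frac1{n\rho\sqrt L}\Big)+2L\exp\Big(-\frac{c\,n^2\rho}{M^2}\Big).$$

**Corollary 2.** *Let A1–A4 hold, $\delta\in(0,1)$ and $g=\lceil8\log(1/\delta)\rceil$. Run Algorithm 2 on $g$ disjoint sets of $\lfloor n/g\rfloor$ nodes, and return the most frequent partition. If*
$$\min(n,\ n\rho L)\ge CgM^2,\qquad n\rho\sqrt L\ge CgM,\qquad n^2\rho\ge Cg^2M^2\log(2L),$$
*then $\mathbb P(\hat s\equiv s)\ge1-\delta$.*

For $\delta=n^{-\tau}$, these inequalities follow from the hypotheses of Theorem 3 of [13]. Without a limit on running time, $\sqrt L$ can be replaced by $L$, and no further.

**Theorem 4.** *Let $M\ge2$ be fixed and $n,L\to\infty$.*

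*(a) Under A1–A4, if $n^2\rho\ge C\log L$ and $n\rho L\ge C$, then some estimator satisfies $\mathbb P(\hat s\equiv s)\to1$.*

*(b) Let $K_m=1$, $B_l=1$, let $f_m$ be uniform on $\{-1,1\}$, and let the labels be independent and uniform. If $n\rho L\to0$, then $\mathbb P(\hat s\equiv s)\to0$ for every estimator.*

Theorems 2(a) and 4 give the minimax threshold in the second row of the table. Theorem 4(b) also shows that N cannot be dropped from Theorem 1(a).

## 6. Discussion

For unsigned networks, clustering the layers requires much less data than estimating their subspaces when $L$ is polynomially smaller than $n$. There is also no gap in order between the statistical and computational thresholds.

Some questions remain open. We have not found the sharp constants in (1.3) or their dependence on $M$. For centered latent positions, we do not know whether an efficient method exists between $\rho\asymp(nL)^{-1}$ and $\rho\asymp(n\sqrt L)^{-1}$. Finally, the algorithms were designed for their guarantees, and we have not tested them numerically.

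## References

[1] Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

[2] Bhattacharyya, S. and Chatterjee, S. Consistent community detection for complex multilayer networks under near-optimal sparsity conditions. Preprint.

[3] Fan, X., Pensky, M., Yu, F. and Zhang, T. (2021). ALMA: Alternating minimization algorithm for clustering mixture multilayer network. arXiv:2102.10226.

[4] Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *Conference on Learning Theory*.

[5] Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* **165**.

[6] Jing, B.-Y., Li, T., Lyu, Z. and Xia, D. (2021). Community detection on mixture multilayer networks via regularized tensor decomposition. *Ann. Statist.* **49**.

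[7] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[8] Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* **118**.

[9] Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* **52**.

[10] Lyu, Z., Li, T. and Xia, D. Optimal clustering of multi-layer networks under mixture block models. arXiv:2311.15598.

[11] Ndaoud, M., Sigalla, S. and Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Inform. Theory* **68**.

[12] Pensky, M. (2024). Signed diverse multiplex networks: Clustering and inference. arXiv:2402.10242.

[13] Pensky, M. (2025). Perfect clustering in extremely sparse multilayer networks with groupwise subspace structure. arXiv:2507.19423.

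[14] Pensky, M. and Wang, Y. (2021). Clustering of diverse multiplex networks. arXiv:2110.05308.

[15] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**.

## 7. Supplementary Material

### 7.1. Concentration of Gram matrices

We use three standard results.

*Grothendieck's inequality* (see [5]) states that $\|Z\|_{\infty\to1}\le\|Z\|_{\rm Gr}\le2\|Z\|_{\infty\to1}$.

*Bernstein's inequality in a Hilbert space* [15] states that independent centered vectors with $\|\xi_i\|\le b$ and $\sum_i\mathbb E\|\xi_i\|^2\le v$ satisfy
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).\tag{7.1}$$

*Symmetrization and contraction* [7] give, for independent integrable vectors $\xi_l$, a bounded set $S$ and independent uniform signs $\epsilon_l$,
$$\mathbb E\sup_{x\in S}\sum_l|\langle\xi_l,x\rangle|\le\sup_{x\in S}\sum_l\mathbb E|\langle\xi_l,x\rangle|+2\,\mathbb E\sup_{x\in S}\Big\langle\sum_l\epsilon_l\xi_l,\,x\Big\rangle.\tag{7.2}$$

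In addition, since $\|x_i-\mu\|^2\le4M$, a second moment calculation gives
$$\mathbb E\|\widehat\Sigma_I-\Sigma\|_F\le CM/\sqrt N.\tag{7.3}$$

**Proposition 1.** *Let $D,D'\in\mathbb R^{p\times q}$ be independent, each with independent columns whose covariance matrices have norm at most $\sigma^2$. Suppose that the entries of $Y=\mathbb ED$ and $Y'=\mathbb ED'$ are bounded by $b$ in absolute value. Then*
$$\mathbb E\|D^TD'-Y^TY'\|_{\infty\to1}\le6pq^2\Big(\frac{b\sigma}{\sqrt p}+\frac{\sigma^2}p+\frac{\sigma^2}{\sqrt{pq}}\Big).$$
*The same bound, with 24 in place of 6, holds for $\mathbb E\|\mathcal H(D^TD-Y^TY)\|_{\infty\to1}$.*

**Proof.** Let $\xi_l$ be the columns of $\Xi=D-Y$. The covariance of $\sum_l\epsilon_l\xi_l$ has norm at most $q\sigma^2$. Taking $S$ to be the unit ball in (7.2) gives
$$\mathbb E\|\Xi\|_{\infty\to2}\le q\sigma+2\sigma\sqrt{pq}.$$
For a fixed $Z\in\mathbb R^{p\times q}$, taking $S=Z\{-1,1\}^q$ gives
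$$\mathbb E\|\Xi^TZ\|_{\infty\to1}\le q\sigma\|Z\|_{\infty\to2}+2\sigma\sqrt q\sum_l\|Z(:,l)\|\le3q\sigma\|Z\|_{\infty\to2}.$$
The last step uses $\|Z\|_F\le\|Z\|_{\infty\to2}$, which follows by averaging over sign vectors. Both bounds also hold for $\Xi'=D'-Y'$.

Now $D^TD'-Y^TY'=\Xi^TD'+Y^T\Xi'$, and $\|Y\|_{\infty\to2},\|Y'\|_{\infty\to2}\le bq\sqrt p$. Conditioning on $D'$ in the first term, we bound the expectation by
$$3q\sigma\big(2bq\sqrt p+q\sigma+2\sigma\sqrt{pq}\big).$$
This proves the first claim.

For the second, let $\Delta$ be diagonal with independent Bernoulli$(1/2)$ entries. Then $\mathcal H(Z)=4\,\mathbb E_\Delta[\Delta Z(\mathrm{Id}-\Delta)]$. For each fixed $\Delta$, apply the first claim to the independent matrices $D\Delta$ and $D(\mathrm{Id}-\Delta)$. ∎

**Proposition 2.** *Let $M$ be fixed and A2 hold. Fix $X_J$, a vector $v\in\mathbb R^J$, and a vector $u\in\mathbb R^r$ whose blocks have norm at most one. Put $\hat u=N^{-1}X_J^Tv$ and $\sigma^2=\|v\|^2/(\rho N^2)$. Then*
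$$L^{-2}\|\widehat G_{IJ}(v)-G(u)\|_F^2\le C\|\hat u-u\|+\zeta,$$
*where $\zeta\ge0$ and*
$$\mathbb E\zeta\le C\Big(\frac\sigma{\sqrt N}+\frac{\sigma^2}{\sqrt{NL}}+\frac1{\sqrt N}+\frac1L\Big).$$

**Proof.** The left side is at most 4, so we may assume $\|\hat u-u\|\le1$ and $\sigma^2\le N$. Write $Z=N^{-1}\mathcal H(D^T\Pi^\perp D)$ and $\widehat G=\widehat G_{IJ}(v)$. Members of $\mathcal C$ are Gram matrices of vectors in the unit ball. Since $\widehat G$ is the projection of $Z$ onto $\mathcal C$,
$$\|\widehat G-G(u)\|_F^2\le\langle Z-G(u),\widehat G-G(u)\rangle\le2\|Z-G(u)\|_{\rm Gr}\le4\|Z-G(u)\|_{\infty\to1}.$$

Given $X_I$, the entries of $D$ are independent with variance at most $\sigma^2$. The mean of $\Pi^\perp D$ is $Y=\widetilde X_I\Theta(\hat u)$, whose entries are bounded by 4. Decompose
$$Z-G(u)=\frac{\mathcal H(D^T\Pi^\perp D-Y^TY)}N-\frac{\operatorname{diag}(Y^TY)}N+\big[\Theta(\hat u)^T\widehat\Sigma_I\Theta(\hat u)-G(u)\big].$$
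By Proposition 1 with $p=N$ and $q=L$, the first term has expected $\infty\to1$ norm at most $CL^2(\sigma/\sqrt N+\sigma^2/\sqrt{NL})$. The second has norm at most $16L$. Every entry of the third is at most $C(\|\hat u-u\|+\|\widehat\Sigma_I-\Sigma\|)$ in absolute value. The claim now follows from (7.3). ∎

### 7.2. Proofs of the statements in Section 5.1

**Proof of Theorem 1.** In this proof $C$ does not depend on $R$ or $C_*$. The first two conditions in (1.3) give
$$\frac\nu{\rho N^2}=\frac1{\rho N^2}+\frac1{\rho^2N^3L}\le\frac C{C_*\log L},\qquad\frac\nu N\to0.\tag{7.4}$$

*Step 1.* Apply Proposition 2 conditionally on $X_{J_0}$, with $u=\mu$, $\hat u=\bar x_{J_0}$ and $\sigma^2=1/(\rho N)$. By (7.4),
$$L^{-1}\|\widehat G-G\|_F=o_P(1).\tag{7.5}$$

*Step 2.* Put $\widehat U=N^{-1}X_{J_2}^TV$. We show that, with probability tending to one,
$$\|\widehat U-U\|_L\le C/R,\qquad\|V\|_L^2\le2\nu N,\qquad\max_i\|V(i,:)\|_L\le2R\nu.\tag{7.6}$$
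The third bound holds by construction.

Condition on $X_{J_0}$ and $\widehat G$, and let $w_i,w_i^*$ be the rows of $W,W^*$. The pairs $(x_i,w_i)$, $i\in J_2$, are i.i.d. Given $x_i$, the mean of $w_i$ is $L^{-1}x_i^T\Theta(\bar x_{J_0})\widehat G$, which has entries in $[-1,1]$. Each entry of $w_i$ has conditional variance at most $(\rho NL)^{-1}$, because the layers are independent and $|\widehat G(l,l')|\le1$. Hence
$$\mathbb E\|w_i\|_L^2\le\nu,\qquad\mathbb E\|w_i-w_i^*\|_L\le1/R,\qquad\mathbb E\|w_i^*\|_L^4\le R^2\nu^3.$$
By Chebyshev's inequality, $\sum_i\|w_i^*\|_L^2>2\nu N$ has probability at most $R^2\nu/N\to0$. Centering does not increase the Frobenius norm, so the second bound in (7.6) follows.

For the first bound, write
$$\widehat U=\frac1N\sum_i(x_i-\mu)w_i^*-(\bar x_{J_2}-\mu)\,\frac1N\sum_iw_i^*.$$
In the norm $\|\cdot\|_L$, both the second term and the deviation of the first term from its mean are $O_P(\sqrt{\nu/N})$. That mean is within $2\sqrt M/R$ of
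$$\mathbb E\,(x_i-\mu)w_i=L^{-1}\Sigma\,\Theta(\bar x_{J_0})\,\widehat G.$$
The last matrix is within $\|\bar x_{J_0}-\mu\|+L^{-1}\|\widehat G-G\|_F$ of $U$. By (7.5), this proves (7.6).

*Step 3.* Condition on $X_{J_2}$ and $V$ satisfying (7.6). For each $l'$, apply Proposition 2 with $v=V(:,l')$ and $u=u_{l'}$, so that $\hat u=\widehat U(:,l')$. Averaged over $l'$, the quantity $\|\hat u-u\|$ is at most $C/R$, and $\sigma^2$ is at most $2\nu/(\rho N)$. The average of $\mathbb E\zeta$ tends to zero, by (7.4) and because
$$\frac\nu{\rho N\sqrt{NL}}=\frac1{\sqrt{N^3\rho^2L}}+\frac1{\sqrt{N^5\rho^4L^3}}\to0.$$
This is the only use of the third condition in (1.3). By the triangle inequality for row norms,
$$L^{-2}\|\hat\kappa-\kappa\|_F^2\le\frac1L\sum_{l'}L^{-2}\|\widehat G_{l'}-G(u_{l'})\|_F^2\le C/R+o_P(1).\tag{7.7}$$

*Step 4.* Condition on all latent positions and on $V$, again assuming (7.6). The mean of $\tilde h$ is $\Theta(\bar x_{J_4})^T\widehat U$. In the norm $\|\cdot\|_L$, each of its rows is within $C/R+\|\bar x_{J_4}-\mu\|$ of the corresponding row of $h$. The fluctuation of row $l$ is
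$$\frac1{\rho N^2}\sum_{i\in J_4,\ j\in J_2}\big(A^{(l)}-P^{(l)}\big)(i,j)\,V(j,:).$$
Apply (7.1) with $b=2R\nu/(\rho N^2)$, $v=2\nu/(\rho N^2)$ and $t=1/R$. All $L$ fluctuations have norm at most $1/R$, except with probability
$$2L\exp\big(-\rho N^2/(6R^2\nu)\big).$$
By (7.4), this tends to zero if $C_*$ is a large multiple of $R^2$. Thus
$$\max_l\big\|\hat h(l,:)-|h|(l,:)\big\|_L\le C/R+o_P(1).\tag{7.8}$$

*Step 5.* The entries of $\hat h$, $|h|$, $\hat\kappa$ and $\kappa$ lie in $[0,1]$. Therefore (7.7), (7.8) and the Cauchy–Schwarz inequality give
$$\max_{l_1,l_2}|\widehat\Psi(l_1,l_2)-\Psi(l_1,l_2)|\le CR^{-1/2}+o_P(1).$$
Choose $R$ so that $CR^{-1/2}$ is less than one third of the gap in Lemma 2. Single linkage is then exact with probability tending to one, which proves (a).

Under the hypotheses of (b), $h=G^2/L$ is at least $c_0^3/M$ within groups and zero between groups. Hence $L^{-1}hh^T$ is at least $c$ within groups and zero between them. Steps 1, 2 and 4 used only A2 and (7.4), so (7.8) holds and proves (b) in the same way. ∎

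**Proof of Theorem 2(a).** We find many layers that share no endpoint with any other layer. They play the role of isolated vertices in the classical obstruction to exact community recovery.

Let $\omega=(s,X,A)$, and let $p(\omega)$ be the conditional probability of $A$ given $(s,X)$. Let $V_l$ be the set of endpoints of the edges in layer $l$. Define $\mathcal T_l\omega$ by keeping $A$, replacing $s(l)$ by $s(l)+1$, and moving $x_i^{(m)}$ to block $m+1$ for all $i\in V_l$ and all $m$. Addition is modulo $M$. Since the $f_m$ coincide, $\mathcal T_l$ is a bijection that preserves the product of the prior and counting measure.

Call layer $l$ *free* if $p(\mathcal T_l\omega)\ge L^{-1/8}p(\omega)$. Let $\mathcal F$ be the event that at least $L^{1/4}$ layers are free, and let $\mathcal S=\{\hat s\equiv s\}$. A change of variables gives
$$L^{1/4}\,\mathbb P(\mathcal S\cap\mathcal F)\le\sum_l\mathbb P(\mathcal S,\ l\text{ free})\le L^{1/8}\sum_l\mathbb P(\mathcal T_l^{-1}\omega\in\mathcal S)\le L^{1/8}M!.$$
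For the last inequality, the points $\mathcal T_l^{-1}\omega$ have the same $A$ and distinct labelings, and at most $M!$ labelings induce a given partition. It remains to show that $\mathbb P(\mathcal F)\to1$. We use $1-\rho\ge e^{-2\rho}$.

Suppose first that $n^2\rho\le0.02\log L$. Given $(s,X)$, the layers are independently empty with probability at least $L^{-0.02}$. For an empty layer, $p(\mathcal T_l\omega)/p(\omega)\ge L^{-0.02}$, so it is free. Hence $\mathbb P(\mathcal F)\to1$.

Otherwise $n^2\rho>0.02\log L$ and $n^3\rho^2L\le0.02\log L$. Let $H$ consist of the first $\lfloor L^{1/3}\rfloor$ layers, and set
$$Z_{l,m}=\sum_{i<j}\log\big(1-\rho\,|(x_i^{(m)})^TB_lx_j^{(m)}|\big).$$
The following three events have probability tending to one.

- The set $V_*=\bigcup_{l\notin H}V_l$ has at most $2n^2\rho L$ nodes. This follows from Chebyshev's inequality for the number of edges, given $(s,X)$.
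- The sets $V_l$, $l\in H$, are disjoint. The expected number of overlaps is at most $L^{2/3}n^3\rho^2\to0$.
- $|Z_{l,m}-Z_{l,m'}|\le2$ for all $l\in H$ and all $m,m'$. Indeed, $\mathbb EZ_{l,m}$ does not depend on $m$, and $\operatorname{Var}Z_{l,m}\le4n^3\rho^2\le L^{-1}\log L$.

Condition on $(s,X)$ and on the layers outside $H$, with $|V_*|\le2n^2\rho L$. Each layer in $H$ independently avoids $V_*$ and has at most $n^2\rho$ edges with probability at least
$$\tfrac12e^{-2\rho n|V_*|}\ge\tfrac12L^{-0.08}.$$
The factor $1/2$ comes from Markov's inequality. Since $1/3-0.08>1/4$, there are at least $L^{1/4}$ such layers with probability tending to one.

Let $l$ be one of them. On the three events above, $\mathcal T_l$ does not change the signed probability $P_e$ of any observed edge $e$. Write
$$\log p=\sum_{l'}Z_{l',s(l')}+\sum_{e\text{ observed}}\log\frac{|P_e|}{1-|P_e|}.$$
The second sum is unchanged. Changing $s(l)$ alters the first sum by at most 2. Moving the positions on $V_l$ then alters at most $Ln|V_l|\le2n^3\rho L$ of its terms, each by at most $2\rho$. Hence $p(\mathcal T_l\omega)/p(\omega)\ge e^{-2}L^{-0.08}$, and $l$ is free for large $L$. ∎

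**Proof of Theorem 2(b).** Put $t=n\rho L$. Since $t^3=n^5\rho^4L^3/(n^2\rho)$, we have $t\to0$.

*Construction.* Split the layers into four classes of equal size, and let $k(l)\in[4]$ be the class of layer $l$. Give each node independent variables $y_{i1},\dots,y_{i4}$, uniform on $\{1/4,1/2\}$, and $z_{i1},z_{i2}$, uniform on $\{-1/2,1/2\}$. Let $\epsilon_l$ be independent uniform signs.

Each of the three pairings $\pi$ of the classes defines a grouping $s_\pi$. If group $m$ consists of classes $a<b$, put $x_i^{(m)}=(y_{ia},y_{ib},z_{im})^T$. For a layer $l$ in this group, put
$$B_l=\tfrac12e_de_d^T+\tfrac{\epsilon_l}{16}\big[(e_1-e_2)e_3^T+e_3(e_1-e_2)^T\big].$$
Here $e_1,e_2,e_3$ is the standard basis, $d=1$ if $k(l)=a$, and $d=2$ if $k(l)=b$. The potential edge $e=(l,\{i,j\})$ has probability $\rho w_e$, where $w_e=w_e^0+\epsilon_l\Delta_e$ and
$$w_e^0=\tfrac12y_{ik(l)}y_{jk(l)},\qquad\Delta_e=\tfrac1{16}\big[(y_{ia}-y_{ib})z_{jm}+z_{im}(y_{ja}-y_{jb})\big].$$

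The network is unsigned, because $w_e^0\ge1/32$ and $|\Delta_e|\le1/64$. We have $\|B_l\|\le1$, $\det B_l=-1/512$ and $\Sigma^{(m)}=\operatorname{diag}(1/64,1/64,1/4)$, so A1–A4 hold. With probability tending to one, each of the four possible loading matrices occurs at least $L/10$ times in each group. In that case A5 holds with an absolute constant.

Let $\mathbb P_\pi$ include the randomness of the signs. It suffices to prove
$$\sum_\pi\mathbb P_\pi(\hat s\equiv s_\pi)\le1+o(1).\tag{7.9}$$

*The absent edges.* Let $E$ be the observed edge set, viewed as a multigraph on $[n]$. Its conditional probability is
$$p_\pi=\prod_{e\in E}\rho w_e\prod_{e\notin E}(1-\rho w_e).$$
Put $\tilde y_{ik}=y_{ik}-3/8$ and
$$\Lambda=\rho\sum_e\big(w_e^0-\tfrac12\tilde y_{ik(l)}\tilde y_{jk(l)}\big),\qquad q_\pi=e^{-\Lambda}\prod_{e\in E}\rho w_e,$$
where the sum runs over all potential edges. Because the classes have equal size, $\Lambda$ is an affine function of $\sum_{i,k}y_{ik}$.

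For fixed $l$, the variables $\frac12\tilde y_{ik(l)}\tilde y_{jk(l)}+\epsilon_l\Delta_e$ are bounded by one and have mean zero over either endpoint. They are therefore uncorrelated, and $\rho\sum_ew_e-\Lambda$ has $L^2$ norm at most $t$. Consequently,
$$\log(p_\pi/q_\pi)=\Lambda-\rho\sum_ew_e+O(\rho|E|+\rho^2n^2L)=o_P(1)$$
under $\mathbb P_\pi$. Let $Q_\pi(E)$ be the average of $q_\pi$ over the prior of $(y,z,\epsilon)$. Then, uniformly over families $\mathcal A$ of edge sets,
$$\mathbb P_\pi(E\in\mathcal A)\le(1+o(1))\,Q_\pi(\mathcal A)+o(1).\tag{7.10}$$

Define $Q_0$ in the same way, with $w_e^0$ in place of $w_e$. It does not depend on $\pi$, and its total mass is
$$\mathbb E\,e^{-\Lambda}\prod_e(1+\rho w_e^0)\le\mathbb E\exp\Big\{\frac t{16}\sum_{k=1}^4\Big(n^{-1/2}\sum_i\tilde y_{ik}\Big)^2\Big\}=1+o(1).\tag{7.11}$$
The last step holds because the normalized sums are uniformly sub-Gaussian and $t\to0$.

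*Cancellation.* Expand the product in $Q_\pi(E)$ over subsets $F\subseteq E$, choosing $\epsilon_l\Delta_e$ on $F$ and $w_e^0$ elsewhere. The term $F=\emptyset$ is $Q_0(E)$.

Tilting the prior by $e^{-\Lambda}$ keeps all variables independent. It keeps the $y_{ik}$ identically distributed, and $z$ and $\epsilon$ symmetric. The term of $F$ therefore vanishes unless all three of the following conditions hold.

1. Every layer has an even number of edges in $F$. Otherwise, average over its sign.
2. Both endpoints of every $e\in F$ have degree at least two in $E$. Otherwise, the variables of one endpoint occur only in $\Delta_e$, which has mean zero over them.
3. Every $e\in F$ shares an endpoint with another edge of $F$. Otherwise, the $z$-variables of its endpoints occur only in $\Delta_e$, which is linear in them.

Call $E$ *good* if no nonempty $F$ satisfies these conditions. For good $E$, we have $Q_\pi(E)=Q_0(E)$ for all $\pi$.

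*Most edge sets are good.* Conditionally on $(y,z,\epsilon)$, edges appear independently with probability at most $\rho$. The expected number of cycles in $E$, including double edges, is at most $\sum_{j\ge2}t^j\to0$.

Suppose that $E$ is a forest and that a nonempty $F$ satisfies conditions 1–3. Form a bipartite multigraph between the trees of $E$ and the layers, with one link for each edge of $F$. By conditions 1 and 3, it has no vertex of degree one, so it contains a cycle. Thus, for some $j\ge1$, there are distinct trees $T_1,\dots,T_j$ and layers $l_1,\dots,l_j,l_{j+1}=l_1$ such that $T_a$ contains two distinct edges of $F$, from layers $l_a$ and $l_{a+1}$.

Take the path in $T_a$ that begins and ends with these two edges. By condition 2, it extends by one edge at each end. We obtain $j$ vertex-disjoint paths, each with at least four edges, whose second and penultimate edges lie in the prescribed layers. The expected number of such configurations is at most
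$$\sum_{j\ge1}L^j\Big(\sum_{d\ge4}n^{d+1}\rho^dL^{d-2}\Big)^j\le\sum_{j\ge1}\big(2n^5\rho^4L^3\big)^j\to0.$$

So $E$ is good with probability tending to one under each $\mathbb P_\pi$. Apply (7.10) to the three disjoint families $\{E\text{ good},\ \hat s\equiv s_\pi\}$ and use (7.11). This proves (7.9). ∎

**Proof of Corollary 1.** If $\rho/\rho^*\to\infty$, then (1.3) holds, and Theorem 1 applies along every sequence of models in $\mathcal U$.

Let $\rho/\rho^*\to0$. Along any subsequence that satisfies the condition of Theorem 2(a), apply that result with $K_m=1$, $B_l=1$ and $f_m$ uniform on $\{1/4,1/2\}$. This model lies in $\mathcal U$ with probability tending to one. Along the remaining indices, the first two terms of $\rho^*$ are $O(\rho)$. There $n^2\rho\to\infty$ and $n^5\rho^4L^3\to0$, so Theorem 2(b) applies. ∎

### 7.3. Proofs of the statements in Section 5.2

**Proof of Theorem 3.** The constants here do not depend on $M$. Let $\varepsilon\le c_0/2$ be a small constant, chosen last. By (7.3), outside an event of probability $CM/(\varepsilon\sqrt n)$, the matrices $\widehat\Sigma_I,\widehat\Sigma_{I'},\widehat\Sigma_J$ are within $\varepsilon$ of $\Sigma$ in spectral norm. Condition on such latent positions.

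*The pooled matrix.* The mean of $T$ is $T_0=\widetilde X_IH\widetilde X_{I'}^T$, where $H$ is block diagonal with blocks
$$H_m=\frac ML\sum_{s(l)=m}B_l\,\frac{(X_J^{(m)})^TX_J^{(m)}}N\,B_l.$$
By A1–A4, the eigenvalues of $H$ lie in $[c,C]$. The rows and columns of $T_0$ therefore have squared norm at most $CMN$, and $T_0$ is feasible in Step 2 when $R$ is large. It follows that
$$\|\widehat T-T_0\|_{\infty\to1}\le2\|T-T_0\|_{\rm Gr}\le4\|T-T_0\|_{\infty\to1}.$$

Apply Proposition 1 to the vertical stacks of the matrices $A^{(l)}_{JI}/\rho$ and $A^{(l)}_{JI'}/\rho$, with $p=NL$, $q=N$, $b=1$ and $\sigma^2=1/\rho$. Each multiplication by $\Pi^\perp$ at most doubles the $\infty\to1$ norm. By Markov's inequality,
$$\|\widehat T-T_0\|_{\infty\to1}\le\varepsilon N^2,\tag{7.12}$$
except with probability $C\varepsilon^{-1}M\big[(n\rho L)^{-1/2}+(n\rho\sqrt L)^{-1}\big]$.

*The individual layers.* Condition also on $\widehat T$ satisfying (7.12). The blocks $A^{(l)}_{I'I}$ have not been used so far. For $m=s(l)$, the mean of $\widetilde F_l$ is $\widehat Z_mB_l(\widehat Z'_m)^T$, where
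$$\widehat Z_m=N^{-1}\widehat TX_{I'}^{(m)},\qquad\widehat Z'_m=N^{-1}\widehat T^TX_I^{(m)}.$$
We compare it with $F_l=Z_mB_l(Z'_m)^T$, where
$$Z_m=\widetilde X_I^{(m)}H_m\Sigma^{(m)},\qquad Z'_m=\widetilde X_{I'}^{(m)}H_m\Sigma^{(m)}.$$
The entries of $Z_m$, $Z'_m$ and $F_l$ are bounded by a constant. Fix $R$ so that it also exceeds this constant.

The matrix $\widehat Z_m-Z_m$ is the sum of $N^{-1}(\widehat T-T_0)X_{I'}^{(m)}$ and the $m$-th block of columns of $\widetilde X_IH(\widehat\Sigma_{I'}-\Sigma)$. Columns of the first have $\ell_1$ norm at most $\varepsilon N$. Columns of the second have Euclidean norm at most $C\varepsilon\sqrt N$. Hence $|\widehat Z_m-Z_m|_1\le C\varepsilon N$, and the same holds for $Z'_m$. Therefore
$$|\mathbb E\widetilde F_l-F_l|_1\le C\varepsilon N^2.$$

The fluctuation $\widetilde F_l-\mathbb E\widetilde F_l$ is a sum of $N^2$ independent terms
$$(\rho N^2)^{-1}\big(A^{(l)}-P^{(l)}\big)(i',i)\ \widehat T(:,i')\,\widehat T(i,:).$$
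Apply (7.1) in the norm $N^{-1}\|\cdot\|_F$, with $b=RM/(\rho N^2)$ and $v=R^2M^2/(\rho N^2)$. Except with probability $2L\exp(-c\varepsilon^2\rho N^2/M^2)$, all $L$ fluctuations have norm at most $\varepsilon$. On that event, clipping gives
$$\|\widehat F_l-F_l\|_F^2\le2R\,|\widetilde F_l-F_l|_1\le C\varepsilon N^2\qquad\text{for all }l.$$

*Separation.* It follows that $\widehat\Psi(l_1,l_2)$ is within $C\sqrt\varepsilon$ of $N^{-2}\|F_{l_1}^TF_{l_2}\|_F$. All singular values of $Z_m$ and $Z'_m$ lie in $[c\sqrt N,C\sqrt N]$, so by A4 the latter quantity is at least $c$ within a group. For $m\ne m'$, the corresponding block of $\widehat\Sigma_I$ has norm at most $\varepsilon$. Hence $\|Z_m^TZ_{m'}\|\le C\varepsilon N$, and the quantity is at most $C\varepsilon$ between groups. For small $\varepsilon$, single linkage is exact. ∎

**Proof of Corollary 2.** The $g$ runs use disjoint nodes and are therefore independent. By Theorem 3, each fails with probability at most $1/4$. By Hoeffding's inequality, at least half of them fail with probability at most $e^{-g/8}\le\delta$. ∎

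**Proof of Theorem 4.** (a) Let $Q(i,j,l)=P^{(l)}(i,j)/\rho$ for $i\in I\cup I'$, $j\in J$ and $l\in[L]$. Consider all arrays of this form allowed by A2, over all labelings. Discretizing the positions and the loading matrices gives an entrywise $\eta$-net of this class, contained in it, with logarithmic cardinality at most $C_\eta(n+L)$.

Let $\widehat Q$ minimize $\|A/\rho-Q'\|_F$ over $Q'$ in the net, and let $Q^*$ be a net point within $\eta$ of $Q$. Then
$$\|\widehat Q-Q\|_F^2\le2\eta^2N^2L+2\langle A/\rho-Q,\ \widehat Q-Q^*\rangle.$$
By (7.1) and a union bound, the inner product exceeds $\eta^2N^2L$ with probability at most
$$2\exp\{C_\eta(n+L)-c\eta^4\rho N^2L\}.$$
For fixed $\eta$, this tends to zero if the constant in the hypothesis is large enough. Thus $|\widehat Q-Q|_1\le C\eta N^2L$ with probability tending to one.

Use $\rho\widehat Q$ in place of $A$ in Step 1 of Algorithm 2. The entries of $Q$ and $\widehat Q$ are bounded by one, so $\|T-T_0\|_{\infty\to1}\le C\eta N^2$. For small $\eta$ this gives (7.12), and the rest of the proof of Theorem 3 applies unchanged.

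(b) The set of edges, without their signs, is independent of $(s,X)$. By the cycle count in the proof of Theorem 2(b), it is a forest with probability tending to one. On a forest, the signs $x_i^{(m)}x_j^{(m)}$ are independent and uniform, whatever $s$ is. The probability of success is therefore at most $M!\,M^{-L}+o(1)$. ∎

### 7.4. Proofs of the lemmas in Sections 2 and 3

**Proof of Lemma 1.** Let $s(l)=m$, and let $x,y\sim f_m$ be independent. Put $\Omega=\mathbb Exx^T\succeq\Sigma^{(m)}$. Since $0\le x^TB_ly\le1$,
$$\|\mu^{(m)}\|^2\ge\mathbb E\,x^TB_ly\ge\mathbb E(x^TB_ly)^2=\|\Omega^{1/2}B_l\Omega^{1/2}\|_F^2\ge c_0^4.\qquad∎$$

**Proof of Lemma 2.** The matrices $h$ and $\kappa$ vanish between groups, and hence so does $\Psi$.

Suppose that a vector $z\in\mathbb R^L$ satisfies $z(l')=\langle a,\operatorname{vec}B_{l'}\rangle$ for all $l'$ in group $m$. We may replace $a$ by its projection onto the row space of $\Phi^{(m)}$. Then A5 and $\|B_l\|_F^2\le K$ give
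$$\|z\|_L^2\ge\frac{c_0}M\|a\|^2\ge\frac{c_0}{MK}\,z(l)^2\qquad\text{whenever }s(l)=m.\tag{7.13}$$

We apply (7.13) three times, for $l$ and $l'$ in group $m$.

First, A3, A4 and N give $G(l,l)\ge c$. By (3.1), the row $G(l,:)$ has the form required in (7.13). Hence $h(l,l)=\|G(l,:)\|_L^2\ge c$.

Second, the symmetry of $h$ gives $h(l,l')=\langle u_l^{(m)},B_{l'}\mu^{(m)}\rangle$, which is linear in $B_{l'}$. Therefore
$$L^{-1}\sum_{l'}|h(l,l')|\ge\|h(l,:)\|_L^2\ge c.$$
The same formula shows that $\|u_l\|\ge h(l,l)\ge c$.

Third, (3.1), A3 and A4 give $G(u_{l'})(l,l)\ge c_0^3\|u_{l'}\|^2\ge c$. Applying (7.13) to row $l$ of $G(u_{l'})$ yields $\kappa(l,l')\ge c$.

For $l_1$ and $l_2$ in the same group, we conclude that
$$\Psi(l_1,l_2)\ge c\,\Big(L^{-1}\sum_l|h(l_1,l)|\Big)\Big(L^{-1}\sum_{l'}|h(l_2,l')|\Big)\ge c.\qquad∎$$
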